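# A Short Proof of Selection Consistency for the SCAD-Penalized Spline Estimator in Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

Wang, Li, and Huang (2008) showed that penalized spline estimation with the smoothly clipped absolute deviation (SCAD) penalty selects the relevant variables in a varying-coefficient model and estimates their coefficients at the unpenalized rate. In this article we give a short, self-contained proof of this theorem, under the original growth conditions and with only second moments of the errors. We prove more: with probability tending to 1, the criterion has exactly one global minimizer, the oracle least squares estimator. The setting has a fixed number of bounded covariates and nonrandom, well-separated knots. Either subjects are weighted equally, or observations are weighted equally and the average number per subject is bounded. This bound is tacit in the original, and we show that it cannot be omitted. We also prove pointwise asymptotic normality, after adding a uniform integrability condition and, for equally weighted observations, a stronger bound on the number of measurements. Examples show that normality can fail without either addition.

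KEY WORDS: Global minimizer; Longitudinal data; Oracle property; Piecewise polynomial; Variable selection.

## 1. INTRODUCTION

Varying-coefficient models (Hastie and Tibshirani 1993; Hoover, Rice, Wu, and Yang 1998) let the effect of a covariate change over time. Suppose that subject $i$, $i=1,\dots,n$, is measured at times $t_{ij}\in[0,T]$, $j=1,\dots,J_i$. The model is

$$
y_i(t_{ij})=\mathbf x_i(t_{ij})^T\boldsymbol\beta(t_{ij})+\varepsilon_i(t_{ij}), \tag{1}
$$

where $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^T$ is a vector of unknown functions, and errors from the same subject may be dependent. Huang, Wu, and Zhou (2002, 2004) estimated $\boldsymbol\beta$ by least squares over spline spaces. Wang, Li, and Huang (2008), hereafter WLH, added the SCAD penalty of Fan and Li (2001), applied to the $L_2$ norm of each coefficient. Their main result, Theorem 1, gives consistent variable selection and a rate of convergence.

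The proof of WLH examines the criterion four times. It obtains a crude rate, improves that rate, proves sparsity by contradiction, and then derives the final rate. It also imports an eigenvalue bound and a bias bound from Huang et al. (2004), and it relies on the stability of the B-spline basis.

Later work has shown, in other settings, that a nonconvex penalized estimator can coincide with the oracle estimator. Kim, Choi, and Oh (2008) did so for SCAD in linear regression with independent errors, assuming eigenvalue bounds on the design. Related results are due to Kwon and Kim (2012), Zhang and Zhang (2012), and, for grouped variables, Huang, Breheny, and Ma (2012). For time-varying coefficients, Xue and Qu (2012) and Kolokolov and Yu (2026) treated the truncated $L_1$ penalty, and Noh and Park (2010) treated a one-step version of the SCAD estimator.

In this article we prove the theorem of WLH by examining the criterion once. The term-by-term comparison with the oracle estimator is that of Kim et al. (2008), applied to blocks. Two observations shorten everything around it.

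First, the comparison needs both the error of the oracle estimator and the score of the irrelevant variables to be small. These are controlled by the two legs of a right triangle, so it suffices to bound the hypotenuse. No preliminary rate, stationarity condition, or bias analysis of the spline estimator is required.

Second, the smoothness of splines at the knots is irrelevant to that bound. We therefore pass to discontinuous piecewise polynomials, whose local orthonormal bases are standard (see, e.g., Saumard 2012). This removes B-spline theory from the proof, along with the assumption that the spline dimensions are comparable. The Gram matrix is then bounded entry by entry, as in Huang et al. (2004). The resulting proof quotes no spline theorem and no concentration theorem.

Section 2 defines the estimators, and Section 3 states the results with their conditions. Section 4 shows by example why we state a bound on the average number of measurements, and why our normality theorem assumes more than Theorem 2 of WLH. Section 5 contains a short discussion. The proofs are in the Appendix.

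## 2. SPLINE SPACES AND REGULARIZED ESTIMATION

Let $\mathcal G_k$ be a space of splines on $[0,T]$ with fixed degree $d\ge0$, nonrandom knots, and dimension $L_k$. Put $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_p$. We write $\|g_k\|$ for the $L_2$ norm and $\|\mathbf g\|^2=\sum_k\|g_k\|^2$, and we write $|\cdot|$ for the Euclidean norm.

The weights are either $w_i=1/J_i$ for all $i$ or $w_i=1$ for all $i$. For arrays indexed by the observations, define

$$
\langle \mathbf u,\mathbf v\rangle_n=\frac1n\sum_{i=1}^n w_i\sum_{j=1}^{J_i}u_{ij}v_{ij},\qquad \|\mathbf u\|_n^2=\langle\mathbf u,\mathbf u\rangle_n .
$$

Let $\mathbf y$ and $\boldsymbol\varepsilon$ be the arrays of responses and errors. Put $\mathbf x_{ij}=\mathbf x_i(t_{ij})$, and let $X\mathbf g$ be the array with entries $\mathbf x_{ij}^T\mathbf g(t_{ij})$. The estimator $\hat{\boldsymbol\beta}$ of WLH is a global minimizer over $\mathcal G$ of

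$$
pl(\mathbf g)=\|\mathbf y-X\mathbf g\|_n^2+\sum_{k=1}^p p_\lambda(\|g_k\|). \tag{2}
$$

Here $p_\lambda$ is the SCAD penalty with a fixed constant $a>2$; that is, $p_\lambda(0)=0$ and $p_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$. We use only three of its properties:

$$
p_\lambda\ge0,\qquad p_\lambda(u)=\lambda u\ \text{ for } u\le\lambda,\qquad p_\lambda(u)=\bar p:=\frac{(a+1)\lambda^2}{2}\ \text{ for } u\ge a\lambda. \tag{3}
$$

Label the variables so that $\|\beta_k\|>0$ for $k\le s$ and $\beta_k\equiv0$ for $k>s$. Let $\mathcal G^\circ=\{\mathbf g\in\mathcal G: g_k=0\text{ for }k>s\}$. The oracle estimator $\boldsymbol\beta^\circ$ minimizes $\|\mathbf y-X\mathbf g\|_n$ over $\mathcal G^\circ$. When a minimizer is not unique or does not exist, the corresponding estimator may be chosen arbitrarily.

## 3. LARGE-SAMPLE PROPERTIES

Throughout, $p$ and $\boldsymbol\beta$ are fixed, and the $J_i$ are nonrandom but may depend on $n$. Define $L_n=\max_kL_k$ and

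$$
\rho_n=\max_k\inf_{g\in\mathcal G_k}\|\beta_k-g\|_{L_\infty},\qquad
r_n^2=\frac1{n^2}\sum_{i=1}^nw_i^2\{L_nJ_i+J_i(J_i-1)\}.
$$

WLH print $w_i^{-2}$ in place of $w_i^2$, apparently by mistake. Because $w_i\le1$, our $r_n$ is no larger than theirs, so our result covers both readings.

The first four conditions are those of WLH.

(C1) The pairs $(\mathbf x_i(\cdot),\varepsilon_i(\cdot))$ are iid copies of $(\mathbf X(\cdot),\varepsilon(\cdot))$, where $\varepsilon$ has mean 0 and is independent of $\mathbf X$. The times $t_{ij}$ are iid and independent of these processes, with a density $f$ bounded away from 0 and infinity on $[0,T]$.

(C2) The eigenvalues of $E\{\mathbf X(t)\mathbf X(t)^T\}$ lie in a fixed compact subinterval of $(0,\infty)$.

(C3) $|X_k(t)|\le M_1$ for all $k$ and $t$.

(C4) $E\{\varepsilon(t)^2\}\le M_2$ for all $t$.

We do not need their condition (C5), which bounds $\max_kL_k/\min_kL_k$. We do state two conventions that are tacit in their argument.

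(K) For some constant $c_0>0$, every knot interval of every $\mathcal G_k$ has length at least $c_0/L_n$.

(W) The average $n^{-1}\sum_iw_iJ_i$ is bounded.

Condition (K) holds for equally spaced knots and, more generally, for knots with bounded mesh ratio. WLH use regularity of the knots through estimates for B-splines, and those estimates with (C5) may replace (K); see the Remark in Section A.1. Condition (W) is automatic when $w_i=1/J_i$. When $w_i=1$, the upper eigenvalue bound in Lemma A.1 of WLH presupposes it, and Example 1 shows that the theorem is false without it.

**Theorem 1.** *Assume (C1)–(C4), (K), and (W), and let*

$$
\frac{L_n\log L_n}{n}\to0,\qquad \lambda_n\to0,\qquad \frac{\lambda_n}{\max(r_n,\rho_n)}\to\infty. \tag{4}
$$

*Then, with probability tending to 1, $\boldsymbol\beta^\circ$ is the unique global minimizer of (2) with $\lambda=\lambda_n$. Moreover:*

*a. With probability tending to 1, $\hat\beta_k=0$ for all $k>s$ and $\hat\beta_k\ne0$ for all $k\le s$.*

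*b. $\|\hat\beta_k-\beta_k\|=O_p\{\max(r_n,\rho_n)\}$ for $k\le s$.*

Parts a and b give Theorem 1 of WLH. The first assertion gives the oracle property: under any centering and scaling, $\hat{\boldsymbol\beta}$ has a limiting distribution if and only if $\boldsymbol\beta^\circ$ does, and the limits agree.

**Corollary 1.** *Assume (C1)–(C4), and assume that $w_i=1/J_i$ or that the $J_i$ are bounded. Let $\beta_1,\dots,\beta_s$ have bounded second derivatives. Take $d\ge1$ and equally spaced knots with $L_k\asymp n^{1/5}$ for all $k$. If $\lambda_n\to0$ and $n^{2/5}\lambda_n\to\infty$, then the conclusions of Theorem 1 hold, with rate $n^{-2/5}$ in part b.*

We next identify the limiting distribution. The design $\mathcal D$ is the collection of all $t_{ij}$ and $\mathbf x_{ij}$. Let $\tilde{\boldsymbol\beta}^{(1)}(t)$ and $\mathbf V(t)$ be the conditional mean and covariance matrix of $(\beta_1^\circ(t),\dots,\beta_s^\circ(t))^T$ given $\mathcal D$. These are the centering used in the proof of Theorem 2 of WLH and the matrix that they call $\mathrm{avar}^*$. Condition (C6) below is theirs, and (C7) is added.

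(C6) $\varepsilon=\varepsilon^{(1)}+\varepsilon^{(2)}$, where the two processes are independent and have mean 0. The values of $\varepsilon^{(2)}$ at distinct times are independent, with variance $\sigma^2>0$.

(C7) Consider all sums $S=\sum_jb_j\varepsilon(t_j)$ over at most $\sup_{n,i}J_i$ distinct times, with coefficients not all 0. The variables $S^2/\mathrm{var}(S)$ are uniformly integrable.

Condition (C7) holds for Gaussian errors. Under (C6), it also holds when the $J_i$ are bounded and the variables $\varepsilon(t)^2$ are uniformly integrable, because $S^2/\mathrm{var}(S)\le\sigma^{-2}\sum_j\varepsilon(t_j)^2$.

**Theorem 2.** *Assume the conditions of Theorem 1, (C6), (C7), and*

$$
q_n:=\frac{L_n\max_i(w_iJ_i)^2}{n\min_iw_i}\to0. \tag{5}
$$

*Then, for each $t\in[0,T]$, the vector $\hat{\boldsymbol\beta}^{(1)}=(\hat\beta_1,\dots,\hat\beta_s)^T$ satisfies*

$$
\mathbf V(t)^{-1/2}\{\hat{\boldsymbol\beta}^{(1)}(t)-\tilde{\boldsymbol\beta}^{(1)}(t)\}\to N(\mathbf 0,\mathbf I)\quad\text{in distribution.}
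$$

When $w_i=1/J_i$ or the $J_i$ are bounded, (5) is equivalent to the condition $L_n\max_iJ_i/n\to0$ of WLH. Otherwise it is stronger. Theorem 2 is thus narrower than their Theorem 2, which Examples 2 and 3 show to be false as printed.

## 4. EXAMPLES

In all three examples, $T=1$, $f=1$, $w_i=1$, $s=1$, and $X_1\equiv1$. Each $\mathcal G_k$ consists of the step functions on $L_k$ equal intervals. Conditions (C1)–(C5), (K), and (4) hold throughout.

*Example 1: Theorem 1 without (W).* Take $p=2$, $\varepsilon=0$, and $\beta_1(t)=t$. Let $X_2$ be a Bernoulli$(1/2)$ variable drawn once per subject. Put $J_i=L_1=L=\lfloor n^{1/4}\rfloor$, $L_2=2L$, and $\lambda_n=n^{-1/5}$. Then $r_n\asymp\rho_n\asymp n^{-1/4}$.

Let $m_k(t)$ be the midpoint of the interval of $\mathcal G_k$ that contains $t$. By Chebyshev's inequality, the loss $\|\mathbf y-X\mathbf g\|_n^2$ at $\mathbf g=(m_1,0)$ is $\{1+o_p(1)\}/(12L)$. Replacing the midpoints by the interval means minimizes the loss subject to $g_2=0$, and lowers it by at most $1/(12nL)$ in expectation. At $\mathbf g=(m_1,m_2-m_1)$, the loss is $\{1+o_p(1)\}\{1/(24L)+1/(96L)\}$. The gain is of order $n^{-1/4}$, whereas the penalty never exceeds $2\bar p=O(n^{-2/5})$. Hence $\hat\beta_2\ne0$ with probability tending to 1.

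In the next two examples, $p=1$, $\beta_1\equiv1$, $\lambda_n=n^{-1/8}$, and the values of $\varepsilon^{(2)}$ are standard normal. Conditions (W) and (C6) hold, and $L_n\max_iJ_i/n\to0$. By Theorem 1, with probability tending to 1, $\hat\beta_1(0)$ is the average response in the first interval. Let $R$ be a random sign drawn once per subject.

*Example 2: Theorem 2 without (C7).* Take $J_i=1$ and $L_n\asymp n^{2/3}$. For $t>0$, put $\varepsilon^{(1)}(t)=R\,t^{-1/2}1\{U\le t\}$, where $U$ is uniform on $(0,1)$ and independent of $R$; put $\varepsilon^{(1)}(0)=0$. Then $\mathrm{var}\{\varepsilon(t)\}=2$ for $t>0$. The expected number of observations in the first interval with $\varepsilon^{(1)}\neq0$ is $n/(2L_n^2)\to0$. The standardized estimator at $t=0$ therefore tends to $N(0,1/2)$.

*Example 3: Theorem 2 without (5).* Take $\varepsilon^{(1)}(t)\equiv R$, so that (C7) holds. Let $L_n\asymp n^{1/8}$, $J_1\asymp n^{3/4}$, and $J_i=1$ for $i>1$. In the sum of the errors over the first interval, the sign of subject 1 has a coefficient of order $n^{5/8}$. The remaining terms have a standard deviation of order $n^{7/16}$. The standardized estimator at $t=0$ therefore tends to a random sign.

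## 5. DISCUSSION

The penalty enters the proof only through (3), so neither concavity nor differentiability plays a role. The parameter $\lambda_n$ enters only through a deterministic lemma. Theorem 1 therefore also holds for a data-dependent $\lambda_n$ that satisfies (4) in probability. We do not claim that cross-validation produces such a value. As in WLH, the results concern the minimizer of the criterion, and they do not guarantee that a particular algorithm finds it.

## APPENDIX: PROOFS

Write $L=L_n$. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on $n$. Let $\Pi$ be the projection onto $X\mathcal G$ that is orthogonal for $\langle\cdot,\cdot\rangle_n$.

### A.1 Three Lemmas

The first lemma is deterministic. It assumes that, for constants $0<c\le1\le C$,

$$
c\|\mathbf g\|^2\le\|X\mathbf g\|_n^2\le C\|\mathbf g\|^2\qquad\text{for all }\mathbf g\in\mathcal G. \tag{A.1}
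$$

**Lemma A.1.** *Assume (A.1). Let $\mathbf g^*\in\mathcal G^\circ$ and $\delta=\|\Pi(\mathbf y-X\mathbf g^*)\|_n$. Then $\|\boldsymbol\beta^\circ-\mathbf g^*\|\le\delta/\sqrt c$. If, in addition,*

$$
2\sqrt C\,\delta<c\lambda\qquad\text{and}\qquad\|\beta_k^\circ\|\ge a\lambda+\sqrt{\bar p/c}\ \text{ for all }k\le s, \tag{A.2}
$$

*then $\boldsymbol\beta^\circ$ is the unique global minimizer of (2).*

*Proof.* The array $\mathbf e=\Pi\mathbf y-X\boldsymbol\beta^\circ$ is orthogonal to $X\mathcal G^\circ$, so

$$
\delta^2=\|\mathbf e\|_n^2+\|X(\boldsymbol\beta^\circ-\mathbf g^*)\|_n^2 .
$$

This gives the first assertion, and also $\|\mathbf e\|_n\le\delta$. For any $\mathbf g\in\mathcal G$,

$$
\|\mathbf y-X\mathbf g\|_n^2-\|\mathbf y-X\boldsymbol\beta^\circ\|_n^2=\|X(\mathbf g-\boldsymbol\beta^\circ)\|_n^2-2\langle\mathbf e,X(\mathbf g-\boldsymbol\beta^\circ)\rangle_n .
$$

Only the coordinates $k>s$ contribute to the inner product, which is therefore at most $\sqrt C\delta\sum_{k>s}\|g_k\|$. By (A.2), the penalty at $\boldsymbol\beta^\circ$ is $s\bar p$. Hence

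$$
\begin{aligned}
pl(\mathbf g)-pl(\boldsymbol\beta^\circ)\ \ge\ &\sum_{k\le s}\big\{c\|g_k-\beta_k^\circ\|^2+p_\lambda(\|g_k\|)-\bar p\big\}\\
&+\sum_{k>s}\big\{c\|g_k\|^2+p_\lambda(\|g_k\|)-2\sqrt C\delta\|g_k\|\big\}.
\end{aligned}
$$

The $k$th term is 0 when $g_k=\beta_k^\circ$, and we claim that it is positive otherwise. For $k\le s$, either $\|g_k\|\ge a\lambda$, so that $p_\lambda(\|g_k\|)=\bar p$, or (A.2) gives $c\|g_k-\beta_k^\circ\|^2>\bar p$. For $k>s$, put $u=\|g_k\|>0$. Then $p_\lambda(u)\ge c\lambda u$ if $u\le\lambda$, and $cu^2\ge c\lambda u$ if $u>\lambda$. In both cases the term is at least $(c\lambda-2\sqrt C\delta)u>0$. ∎

The other two lemmas use the following basis. Put $h=c_0/L$. By (K), we can cut every knot interval of $\mathcal G_k$ into pieces with lengths in $[h,2h)$. Rescale a fixed orthonormal basis of the polynomials of degree at most $d$ on $[0,1]$ to each piece. Extend these functions by 0, and place them in the $k$th coordinate of $\mathbb R^p$.

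Doing this for every $k$ gives an orthonormal family $\Phi$ whose span contains $\mathcal G$. If $\Delta_\phi$ is the piece that carries $\phi$, then

$$
\#\Phi\lesssim L,\qquad|\phi(t)|^2\lesssim L\,1\{t\in\Delta_\phi\},\qquad P(t_{ij}\in\Delta_\phi)\lesssim1/L. \tag{A.3}
$$

A piece meets at most three pieces from any one coordinate. Thus each $\phi$ overlaps at most $D=3p(d+1)$ members of $\Phi$.

**Lemma A.2.** *Under the conditions of Theorem 1, there are constants $c$ and $C$ for which (A.1) holds with probability tending to 1.*

*Proof.* First let $w_i=1/J_i$, and let $\mathbf A$ be the matrix with entries $\langle X\phi,X\psi\rangle_n$, $\phi,\psi\in\Phi$. For $\mathbf g=\sum_\phi b_\phi\phi$, we have $\|X\mathbf g\|_n^2=\mathbf b^T\mathbf A\mathbf b$. By (C1) and (C2),

$$
\mathbf b^T(E\mathbf A)\mathbf b=\int_0^T\mathbf g^TE(\mathbf X\mathbf X^T)\mathbf g\,f\,dt\asymp\|\mathbf g\|^2=|\mathbf b|^2 .
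$$

It therefore suffices to show that $\mathbf A-E\mathbf A\to0$ in operator norm, in probability.

Each entry of $\mathbf A$ is an average of $n$ independent variables $Y_i$, one per subject. By (C3) and (A.3), $|Y_i|\lesssim L$ and $E|Y_i|\lesssim1$. Choose a constant $B$ with $|Y_i|\le BL$ and $EY_i^2\le BL$. Fix $0<\eta\le1$, and put $\theta=\eta/(2BL)$. Because $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\pm\theta(Y_i-EY_i)}\le e^{\theta^2BL}$. Markov's inequality gives

$$
P(|A_{\phi\psi}-EA_{\phi\psi}|>\eta)\le2e^{-n\theta\eta+n\theta^2BL}=2e^{-n\eta^2/(4BL)} .
$$

Only overlapping pairs contribute, and there are at most $D$ of them in each row. The operator norm of a symmetric matrix is at most its largest absolute row sum. So the norm of $\mathbf A-E\mathbf A$ exceeds $D\eta$ with probability $\lesssim Le^{-n\eta^2/(4BL)}$, which tends to 0 by (4).

Now let $w_i=1$. The lower bound in (A.1) persists, because the weights have increased. For the upper bound, $\|X\mathbf g\|_n^2\lesssim n^{-1}\sum_k\sum_{i,j}g_k(t_{ij})^2$. Regard the $N=\sum_iJ_i\ge n$ iid times as $N$ subjects, each with one measurement and a single covariate equal to 1. The case already proved gives $\sum_{i,j}g_k(t_{ij})^2\lesssim N\|g_k\|^2$ on $\mathcal G_k$ with probability tending to 1. Finally, $N\lesssim n$ by (W). ∎

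**Lemma A.3.** *Under the conditions of Theorem 1, $\|\Pi\boldsymbol\varepsilon\|_n=O_p(r_n)$.*

*Proof.* Fix $\phi\in\Phi$, and let $N_i$ be the binomial number of times of subject $i$ that fall in $\Delta_\phi$. Given $\mathcal D$, errors from different subjects are independent with mean 0, and all covariances are at most $M_2$ in absolute value. By (C3) and (A.3),

$$
E\langle\boldsymbol\varepsilon,X\phi\rangle_n^2\lesssim\frac L{n^2}\sum_iw_i^2\,EN_i^2\lesssim\frac L{n^2}\sum_iw_i^2\Big\{\frac{J_i}L+\frac{J_i(J_i-1)}{L^2}\Big\}=\frac{r_n^2}L .
$$

Thus $Z^2=\sum_\phi\langle\boldsymbol\varepsilon,X\phi\rangle_n^2$ has expectation $\lesssim r_n^2$. Write $\Pi\boldsymbol\varepsilon=X\mathbf g$ with $\mathbf g\in\mathcal G$. On the event (A.1), the Cauchy–Schwarz inequality gives

$$
\|\Pi\boldsymbol\varepsilon\|_n^2=\langle\boldsymbol\varepsilon,X\mathbf g\rangle_n\le Z\|\mathbf g\|\le Z\|\Pi\boldsymbol\varepsilon\|_n/\sqrt c .
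$$

Lemma A.2 and Markov's inequality complete the proof. ∎

*Remark.* Instead of (K), one may assume (C5) and the two B-spline estimates used by WLH, namely $\int B_{kl}\lesssim1/L_k$ and $\|\sum_l\gamma_lB_{kl}\|^2\asymp|\boldsymbol\gamma|^2/L_k$. The supports then have length $\asymp1/L$, so the functions $L^{1/2}B_{kl}$ satisfy (A.3) and have bounded overlap. They can serve as $\Phi$, with $\|\mathbf g\|\asymp|\mathbf b|$ in place of equality.

### A.2 Proof of Theorem 1

Choose $\mathbf g^*\in\mathcal G^\circ$ with $\max_k\|\beta_k-g_k^*\|_{L_\infty}\le\rho_n$. By (C3) and (W), $\|X(\boldsymbol\beta-\mathbf g^*)\|_n\lesssim\rho_n$. Because $\Pi$ is a contraction, Lemma A.3 gives

$$
\delta\le\|\Pi\boldsymbol\varepsilon\|_n+\|X(\boldsymbol\beta-\mathbf g^*)\|_n=O_p(r_n+\rho_n)=o_p(\lambda_n).
$$

Lemma A.2 and the first assertion of Lemma A.1 now give $\|\boldsymbol\beta^\circ-\boldsymbol\beta\|=O_p(r_n+\rho_n)$. In particular, $\|\beta_k^\circ\|\to\|\beta_k\|>0$ in probability for $k\le s$. Since $\lambda_n\to0$, both inequalities in (A.2) hold with probability tending to 1. By Lemma A.1, $\boldsymbol\beta^\circ$ is then the unique minimizer, and parts a and b follow. ∎

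### A.3 Proof of Corollary 1

For splines of degree $d\ge1$ on equal intervals of length $\ell$, a function $\beta$ with a bounded second derivative can be approximated with uniform error $\lesssim\ell^2\|\beta''\|_{L_\infty}$ (Schumaker 1981, thm. 6.27). Hence $\rho_n\lesssim n^{-2/5}$. Also, $w_iJ_i$ is bounded, so (W) holds and $r_n^2\lesssim L/n\asymp n^{-4/5}$. Theorem 1 applies. ∎

### A.4 Proof of Theorem 2

By Theorem 1, it suffices to treat $\boldsymbol\beta^\circ$. As in Huang (2003) and Huang et al. (2004), we show that no subject dominates the variance. Condition on a design for which (A.1) holds and the times are distinct.

Let $\mathbf u\in\mathbb R^s$ be nonzero. There is a unique $\boldsymbol\psi\in\mathcal G^\circ$ such that

$$
\langle X\boldsymbol\psi,X\mathbf g\rangle_n=\sum_{k\le s}u_kg_k(t)\qquad\text{for all }\mathbf g\in\mathcal G^\circ .
$$

It is nonzero, because each $\mathcal G_k$ contains the constants. The normal equations give $\sum_{k\le s}u_k\beta_k^\circ(t)=\langle X\boldsymbol\psi,\mathbf y\rangle_n$. After subtracting the conditional mean, we are left with $\sum_i\zeta_i$, where

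$$
\zeta_i=\sum_jb_{ij}\varepsilon_i(t_{ij}),\qquad b_{ij}=n^{-1}w_i\,\mathbf x_{ij}^T\boldsymbol\psi(t_{ij}).
$$

The $\zeta_i$ are independent with mean 0. Call their variances $v_i$. By (C6) and (A.1),

$$
\sum_iv_i\ge\sigma^2\sum_{i,j}b_{ij}^2\ge\sigma^2c\,n^{-1}\big(\min_iw_i\big)\|\boldsymbol\psi\|^2>0,
$$

so $\mathbf V(t)$ is nonsingular. By (A.3) and bounded overlap, $\sup|\boldsymbol\psi|^2\lesssim L\|\boldsymbol\psi\|^2$. Hence

$$
v_i\le M_2\Big(\sum_j|b_{ij}|\Big)^2\lesssim n^{-2}(w_iJ_i)^2L\|\boldsymbol\psi\|^2 .
$$

It follows that $\max_iv_i\le C'q_n\sum_iv_i$, with $C'$ independent of $\mathbf u$ and of the design.

Now take $\mathbf u=\mathbf V(t)^{-1/2}\mathbf z$ for a fixed unit vector $\mathbf z$, so that $\sum_iv_i=1$. Let $\xi$ range over the variables $S^2/\mathrm{var}(S)$ in (C7). For every $\eta>0$, (5) and (C7) give

$$
\sum_iE\big[\zeta_i^2\,1\{|\zeta_i|>\eta\}\big]\le\sup_\xi E\big[\xi\,1\{\xi>\eta^2/(C'q_n)\}\big]\to0 .
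$$

By Lindeberg's central limit theorem, $\sum_i\zeta_i\to N(0,1)$ along every sequence of such designs. These designs have probability tending to 1 by Lemma A.2, so the convergence also holds unconditionally. The Cramér–Wold device completes the proof. ∎
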